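# Concave Rank Surrogates Do Not Raise the Worst-Case Recovery Threshold of $\ell_1$ Robust PCA under Random-Sign Outliers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wu and Ding replace the nuclear norm in Robust Principal Component Analysis (RPCA) by a sum of concave functions of the singular values, keeping the $\ell_1$ penalty on the outliers. We determine how far this can improve exact recovery by global minimizers, in the worst case over incoherent matrices. The $n\times n$ low-rank matrix has leverage scores at most $\nu=o(1/\log^2 n)$. The outliers have independent random locations, independent symmetric signs and arbitrary magnitudes. Their mean number $d$ per row satisfies $\log^5 n\le d\le\rho_0n$, with $\rho_0<1$ fixed. We prove that one sharp threshold governs the whole family of surrogates as $n\to\infty$. Below it, the nuclear norm recovers each such matrix with high probability. Above it, one data matrix with large outliers defeats every concave surrogate and every trade-off parameter at once, even if they are tuned to the data. When $d=o(n/\log n)$, the threshold is $\nu\sqrt d=8/(3\pi)$. In that range, non-separable concave surrogates, such as truncated nuclear norms, can raise the tolerated $d$ by a factor of at most $9\pi^2/64\approx1.39$.**

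## I. INTRODUCTION

Many data matrices are the sum of a low-rank matrix $L_0$ and a sparse matrix $E_0$ of gross errors. Convex RPCA [1] separates the two parts of $D=L_0+E_0$ by solving

$$\min_{L,E}\ \|L\|_*+\lambda\|E\|_1\quad\text{s.t. }D=L+E.\tag{1}$$

The nuclear norm is a loose substitute for the rank, so a closer substitute might be expected to correct more errors. Wu and Ding [2] study the model

$$\min_{L,E}\ \sum_i g(\sigma_i(L))+\lambda\|E\|_1\quad\text{s.t. }D=L+E,\tag{2}$$

with $g$ concave and nondecreasing. They design a four-piece $g$, choose its breakpoints from the singular values of the data, and add momentum to the multiplier of their solver to escape local minima. Their experiments show smaller errors than those of (1).

We ask what this approach could guarantee if $g$ and $\lambda$ were chosen perfectly and (2) were solved globally. We take the worst case over matrices $L_0$ with leverage scores at most $\nu$. The outliers have random locations of density $\rho=d/n$, random signs and arbitrary magnitudes.

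Under Assumptions 1–3 of Section II, our contributions are the following.

(A) We identify a threshold. Let $\beta$ be the least spectral norm of a matrix with entries in $[-1,1]$ that agrees with the outlier signs on their support. If $\beta$ is below $(1-\rho)/\nu$ by any fixed factor, then (1) recovers $L_0$ with high probability (Theorem 2).

(B) We prove a matching lower bound for all surrogates. If $\beta$ exceeds $(1-\rho)/\nu$ by any fixed factor, one instance with large outliers defeats all pairs $(g,\lambda)$. In nuclear norm, every global minimizer is then asymptotically no closer to $L_0$ than the zero matrix (Theorem 3).

(C) For $d=o(n/\log n)$, we show that $\beta=(3\pi/8+o(1))\sqrt d$ (Theorem 4). Write $\nu=\mu r/n$, with rank $r$ and incoherence $\mu$. The critical number of outliers per row in this range is

$$d_*=\frac{64}{9\pi^2}\Big(\frac{n}{\mu r}\Big)^2.\tag{3}$$

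(D) Beyond (3), exact recovery already fails with outliers only a constant factor larger than the entries of $L_0$. We also bound the gain available to non-separable surrogates (Theorem 5).

**Notations**: Matrices are real and $n\times n$ unless stated otherwise. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a set $B$ of positions, $H_B$ agrees with $H$ on $B$ and is zero elsewhere. We write $\hat g(L)=\sum_i g(\sigma_i(L))$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, along any sequence of instances satisfying the assumptions. Constants $C$ may depend on $\rho_0$.

## II. BACKGROUND AND RELATED WORK

### A. Recovery with the nuclear norm

[**Assumption 1**] The matrix $L_0$ is deterministic, with compact SVD $U\Sigma V^T$, and

$$\max_i\|U^Te_i\|_2^2\le\nu,\qquad\max_j\|V^Te_j\|_2^2\le\nu,\tag{4}$$

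where $\nu\ge1/n$ and $\nu\log^2n\to0$.

[**Assumption 2**] The sign matrix $S=\operatorname{sign}(E_0)$ has independent entries, equal to $1$, $-1$, $0$ with probabilities $\rho/2$, $\rho/2$, $1-\rho$. The number $d=\rho n$ satisfies $\log^5n\le d\le\rho_0n$ for a fixed $\rho_0<1$.

Let $\Omega$ be the support of $S$, and let $\delta_{ij}=|S_{ij}|$. Put

$$F=UV^T,\qquad P_\perp H=(I-UU^T)H(I-VV^T),\qquad P_TH=H-P_\perp H.$$

By (4), each row and column of $F$ has squared norm at most $\nu$, and

$$\|F\|_\infty\le\nu,\qquad\|P_T(e_ie_j^T)\|_F^2\le2\nu.\tag{5}$$

We will use the standard subgradient inequality [1]

$$\|L_0+H\|_*\ge\|L_0\|_*+\langle F,H\rangle+\|P_\perp H\|_*.\tag{6}$$

For arbitrary supports, the analysis begun in [3] and refined in [4] allows on the order of $1/\nu$ outliers per row. For random supports, [1] and [5] allow a constant density under an additional bound on $\|F\|_\infty$. If only (4) is known, their conditions require $\nu\lesssim1/(\sqrt n\log n)$.

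Assuming that planted clique is hard, Chen [6] showed that at density $1/3$ polynomial-time methods cannot improve this exponent. Related barriers for a convex clustering program are known up to constants [7]. McCoy and Tropp [8] obtained sharp thresholds in a different model, where the sparse part is randomly rotated. We know of no earlier sharp constant for the worst case under (4), even for (1).

### B. Nonconvex surrogates

[**Assumption 3**] The function $g:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $g(0)=0$.

Up to an additive constant, this covers every surrogate allowed in [2], including SCAD, MCP and the piecewise regularizer. It also covers the nuclear norm, $g(\sigma)=\sigma^p$ for $0<p<1$, and the rank.

Gong, Lai and Ma [9] observe that global minimizers of the fixed-rank $\ell_1$ model can fit the outliers. They also bound $\|H_\Omega\|_1/\|H\|_1$ when $P_\perp H=0$, by chaining, for ranks up to about $\sqrt n/\log n$. Our Lemma 1 is an estimate of the same kind for all $H$.

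### C. Probabilistic tools

Besides the scalar inequalities of Hoeffding, Bernstein and Efron–Stein, we use five published results.

**(P1)** *Matrix Freedman inequality* [10, Cor. 1.3]. Suppose that a matrix martingale starts at zero, has differences of norm at most $R$, and has row and column predictable quadratic variations of norm at most $v$. Its norm exceeds $u$ with probability at most $2n\exp(-u^2/(2v+2Ru/3))$.

**(P2)** *Spectral norm* [11, Cor. 3.12, applied to the symmetric dilation]. For $0<\epsilon\le1/2$ and $u\ge0$,
$$\Pr\big(\|S\|\ge2(1+\epsilon)\sqrt d+u\big)\le2n\,e^{-c_\epsilon u^2}.$$
Hence $\|S\|\le(2+o(1))\sqrt d$ w.h.p., and $\mathbb E\|S\|\le C\sqrt d$.

**(P3)** *Marchenko–Pastur law* [12, Thm. 3.10]. The empirical law of the singular values of $S/\sqrt d$ tends to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. The required Lindeberg condition holds because $d\to\infty$. The second moments are bounded w.h.p., so the means converge. Thus $\|S\|_*=(8/(3\pi)+o(1))n\sqrt d$ w.h.p.

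**(P4)** *Symmetrization and contraction* [13, Lemma 6.3 and Thm. 4.12]. For a bounded deterministic set of matrices $H$ and independent uniform signs $\varepsilon_{ij}$,
$$\mathbb E\sup_H\Big|\sum(\delta_{ij}-\rho)|H_{ij}|\Big|\le2\,\mathbb E\sup_H\Big|\sum\varepsilon_{ij}\delta_{ij}|H_{ij}|\Big|\le4\,\mathbb E\sup_H|\langle S,H\rangle|.$$

**(P5)** *Bonami's inequality* [14, Thm. 9.21]. A polynomial $f$ of degree two in independent uniform signs satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$.

By Bernstein's inequality, w.h.p. all rows and columns of $S$ have $(1+o(1))d$ nonzero entries. By (5) and Hoeffding's inequality, a matrix $Z$ with independent centered entries in $[-1,1]$ satisfies

$$\|P_TZ\|_\infty\le C\sqrt{\nu\log n}\tag{7}$$

both w.h.p. and in expectation.

## III. THE THRESHOLD AND THE HARD INSTANCE

### A. The completion norm

The threshold compares the two numbers

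$$\beta=\min\{\|W\|:\ W_\Omega=S,\ \|W\|_\infty\le1\},\qquad\tau=\frac{1-\rho}{\nu}.\tag{8}$$

Define $\varphi(H)=\|H_{\Omega^c}\|_1-\langle S,H\rangle$. Write $\|W\|=\max_{\|H\|_*\le1}\langle W,H\rangle$ in (8) and apply the minimax theorem. This gives

$$\beta=\max_{\|H\|_*\le1}\big(-\varphi(H)\big).\tag{9}$$

Take $H=S/\|S\|_*$ in (9) and $W=S$ in (8). By (P2) and (P3), w.h.p.

$$\sqrt d\le\Big(\frac{3\pi}8-o(1)\Big)\sqrt d\le\beta\le\|S\|\le(2+o(1))\sqrt d.\tag{10}$$

Resampling $S_{ij}$ lowers $\beta$ by at most $2|H_{ij}|$, where $H$ attains (9). The Efron–Stein inequality therefore gives $\operatorname{Var}\beta\le4$. So $\beta$ is deterministic to first order.

To relate $\varphi$ to (2), shift the objective by a constant and put
$$J(L)=\hat g(L)+\lambda\|D-L\|_1-\lambda\|E_0\|_1.$$
On $\Omega$ we have $|(E_0-H)_{ij}|\ge|(E_0)_{ij}|-S_{ij}H_{ij}$. Hence

$$J(L_0+H)\ge\hat g(L_0+H)+\lambda\varphi(H),\tag{11}$$

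with equality if every outlier has magnitude at least $\|H\|_\infty$.

### B. The block instance

Let $k=\lceil1/\nu\rceil$, and choose any integer $1\le r\le n/k$. Let $L_0$ have $r$ diagonal $k\times k$ blocks of ones, and zeros elsewhere. This is the standard extreme case for $\|F\|_\infty$; see [6]. The *block instance of amplitude* $M\ge1$ is
$$D=L_0+MS.$$

The matrix $L_0$ satisfies Assumption 1, and its $r$ nonzero singular values equal $k$. We write $m=\|L_0\|_*=rk\le n$.

The number $\varphi(-L_0)$ is a sum of $rk^2$ independent variables in $[-1,1]$, each with mean $1-\rho$. Since $k\to\infty$ and $k\nu\to1$, the equality case of (11) gives, w.h.p.,

$$J(0)=\lambda\varphi(-L_0)=(1+o(1))\lambda\tau m.\tag{12}$$

## IV. RECOVERY ANALYSIS

Both directions rest on one inequality, which does not involve $g$. Its proof uses Lemmas 1 and 2 of the Appendix.

[**Theorem 1**]: Let Assumptions 1 and 2 hold, and fix $0<\eta<1/4$. W.h.p., for all matrices $H$ and all $0\le t\le(1-\eta)\tau$,

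$$\varphi(H)+t\langle F,H\rangle+\big(\beta+7\eta(\sqrt d+\tau)\big)\|P_\perp H\|_*\ \ge\ \frac\eta2\|H_{\Omega^c}\|_1.\tag{13}$$

(*Proof*): Put $\theta=\sqrt\nu\log n$, which tends to zero, and let $B=\{(i,j):|F_{ij}|>\eta\nu\}$. Lemma 2 supplies a matrix $W$ that equals $S$ on $\Omega$, vanishes on $B\setminus\Omega$, and satisfies
$$\|W_{\Omega^c}\|_\infty\le1-2\eta,\qquad\|W\|\le\beta+6\eta\sqrt d+o(\tau),\qquad\|P_TW\|_\infty\le C\theta.$$

Let $N_{ij}=(\delta_{ij}-\rho)F_{ij}/\nu$, so that $\tau F=F_{\Omega^c}/\nu+N$. The entries of $N$ are independent, centered and bounded by one. Their variances sum to at most $1/\nu$ in each row and column. By (P1) and (7), w.h.p.
$$\|N\|\le C\big(\sqrt{\nu^{-1}\log n}+\log n\big)=o(\tau),\qquad\|P_TN\|_\infty\le C\theta.$$

Set $s=t/\tau\le1-\eta$, and define
$$Z=W-sN,\qquad Y=(W+sF/\nu)_{\Omega^c}.$$
Then $S-tF=Z-Y$. On $B\setminus\Omega$ we have $|Y_{ij}|\le s$ by (5). Outside $B\cup\Omega$ we have $|Y_{ij}|\le(1-2\eta)+\eta$. Thus $\|Y\|_\infty\le1-\eta$, and

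$$\begin{aligned}\varphi(H)+t\langle F,H\rangle&=\|H_{\Omega^c}\|_1+\langle Y,H\rangle-\langle Z,P_\perp H\rangle-\langle P_TZ,H\rangle\\&\ge\eta\|H_{\Omega^c}\|_1-\big(\beta+6\eta\sqrt d+o(\tau)\big)\|P_\perp H\|_*-C\theta\|H\|_1.\end{aligned}$$

By Lemma 1, $\theta\|H\|_1\le o(1)\big(\|H_{\Omega^c}\|_1+\sqrt d\|P_\perp H\|_*\big)$ uniformly in $H$. This proves (13) for large $n$. ∎

[**Theorem 2**] (*Recovery below the threshold*): Let Assumptions 1 and 2 hold. Fix $0<\epsilon<1$, and set $\lambda^{-1}=(1-\epsilon/2)\tau$. W.h.p. the following holds. If $\beta\le(1-\epsilon)\tau$, then $(L_0,E_0)$ is the unique solution of (1) for every $E_0$ with sign matrix $S$.

(*Proof*): Apply Theorem 1 with $t=1/\lambda$ and $\eta=\epsilon/30$. By (10), $\sqrt d\le\beta\le\tau$. Hence
$$\beta+7\eta(\sqrt d+\tau)\le(1-\epsilon+14\eta)\tau=t-\eta\tau.$$
For the nuclear norm, (6), (11) and (13) now give
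$$\frac{J(L_0+H)-J(L_0)}\lambda\ge t\langle F,H\rangle+t\|P_\perp H\|_*+\varphi(H)\ge\frac\eta2\|H_{\Omega^c}\|_1+\eta\tau\|P_\perp H\|_*.$$
By Lemma 1, the right side is positive unless $H=0$. ∎

We now prove the converse. A surrogate that does not absorb large outliers must be steep at large singular values. Concavity makes it at least as steep at the scale of $L_0$, and then discarding $L_0$ is cheaper than keeping it.

[**Theorem 3**] (*Failure above the threshold*): Consider the block instance with $M\ge n^3$ under Assumptions 1 and 2, and fix $0<\epsilon<1$. W.h.p. the following holds. If $\beta\ge(1+\epsilon)\tau$, then simultaneously for all $g$ satisfying Assumption 3 and all $\lambda>0$, every global minimizer $(\hat L,\hat E)$ of (2) satisfies

$$\|\hat L-L_0\|_*\ge(1-\epsilon)\|L_0\|_*.\tag{14}$$

(*Proof*): Let $\eta=\epsilon^2/40$. Work on the event where (10), (12) and (13) hold, which does not depend on $g$ or $\lambda$. Suppose that $\hat L=L_0+H$ is a minimizer with $\|H\|_*<(1-\epsilon)m$.

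Put $b=g(2n)/(2n)$. Concavity and monotonicity give

$$g(\sigma)\ge b\sigma\quad(0\le\sigma\le2n),\qquad g(\sigma)\le b(\sigma+2n)\quad(\sigma\ge0).\tag{15}$$

We first compare $\hat L$ with a matrix that absorbs outliers. By (9), there is a matrix $H'$ with $\|H'\|_*=n^3$ and $\varphi(H')=-\beta n^3$. Since $\|H'\|_\infty\le M$, equality holds in (11) for $H'$. Also $\varphi(H)\ge-\beta\|H\|_*\ge-\beta n$. Therefore
$$-\lambda\beta n\le J(\hat L)\le J(L_0+H')\le b(n+n^3+2n^2)-\lambda\beta n^3.$$
Rearranging gives

$$b\ge\lambda\beta\,\frac{n-1}{n+1}\ge\lambda\beta\Big(1-\frac2n\Big).\tag{16}$$

We next compare $\hat L$ with zero. Put $a=m+\langle F,H\rangle$ and $p=\|P_\perp H\|_*$. Then $\epsilon m\le a\le2m$ and $p\le m$. By (6),
$$a+p\le\|\hat L\|_*\le2m\le2n.$$
Thus (15) and (16) give
$$\hat g(\hat L)\ge b(a+p)\ge\lambda\beta(a+p)-4\lambda\beta m/n.$$
Apply (13) with $t=(1-\eta)\tau$. Since $\sqrt d\le\beta$ and $\tau\le\beta$,
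$$\varphi(H)\ge(1-\eta)\tau(m-a)-(1+14\eta)\beta p\ge\tau(m-a)-\beta p-15\eta\beta m.$$
By (12), $J(0)/\lambda\le\tau m+\eta\beta m$ for large $n$. Combining these three estimates with (11), we obtain
$$\frac{J(\hat L)-J(0)}\lambda\ge(\beta-\tau)a-\Big(16\eta+\frac4n\Big)\beta m\ge\Big(\frac{\epsilon^2}2-16\eta-\frac4n\Big)\beta m.$$
The last expression is positive for large $n$. This contradicts the optimality of $\hat L$. ∎

The block instance is easy to solve by other means. For $M>2$, the outliers are exactly the entries with $|D_{ij}|>1$. The remaining entries are a Bernoulli sample of $L_0$ at rate $1-\rho\ge C\nu\log^2n$, so nuclear-norm completion returns $L_0$ w.h.p. [6, Thm. 1]. The obstruction in Theorem 3 therefore belongs to the model (2).

## V. EXPLICIT CONSTANTS

Feige and Grinberg [15] found $3\pi/8$ as a lower-bound constant for a related completion problem on $G(n,1/2)$. They proposed flattening the spectrum to obtain upper bounds, with an analysis that rests on unproved assumptions. See also [16] for the Lovász theta function of random graphs. We show that flattening attains the lower bound for our sparse problem.

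[**Theorem 4**]: If Assumption 2 holds and $d=o(n/\log n)$, then w.h.p.

$$\beta=\Big(\frac{3\pi}8+o(1)\Big)\sqrt d.\tag{17}$$

(*Proof*): The lower bound is in (10). For $t>0$, let $\xi(t)\in(0,1)$ solve $\xi(t+\xi)=1$. The substitution $t=1/\xi-\xi$ gives
$$\int_0^\infty\xi(t)^2\,dt=\int_0^1(1+\xi^2)\,d\xi=\frac43.$$
Given $0<\epsilon<1$, fix $h>0$ and an integer $Q$ such that $a=h\sum_{j=1}^Q\xi(jh)^2\ge4/3-\epsilon$. With $X=S/\sqrt d$, define
$$W'=\frac{h\sqrt d}a\sum_{j=1}^QX\big(j^2h^2I+X^TX\big)^{-1}.$$

For every $\sigma>0$,
$$h\sum_{j=1}^Q\frac\sigma{j^2h^2+\sigma^2}\le\int_0^\infty\frac{\sigma\,dt}{t^2+\sigma^2}=\frac\pi2.$$
Hence $\|W'\|\le\pi\sqrt d/(2a)$.

By Lemma 3 of the Appendix, w.h.p. $\|W'-S\|_\infty\le\theta$ for a deterministic positive sequence $\theta\to0$. Apply Lemma 1 with $L_0=0$. For all $H$,
$$\langle S,H\rangle\le\|W'\|\|H\|_*+\theta\|H\|_1\le\Big(\frac\pi{2a}+C\sqrt\theta\Big)\sqrt d\,\|H\|_*+C\sqrt\theta\,\|H_{\Omega^c}\|_1.$$
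Eventually $C\sqrt\theta\le1$, and (9) gives $\beta\le(\pi/(2a)+o(1))\sqrt d$. Since $\epsilon$ is arbitrary, (17) follows. ∎

[**Corollary 1**]: Let Assumptions 1 and 2 hold with $d=o(n/\log n)$, and fix $0<\epsilon<1$.

(a) If $\nu\sqrt d\le(1-\epsilon)\,8/(3\pi)$, then (1) with $\lambda^{-1}=(1-\epsilon/4)\tau$ recovers $L_0$ w.h.p., for all outlier magnitudes.

(b) If $\nu\sqrt d\ge(1+\epsilon)\,8/(3\pi)$, then w.h.p. the block instance with $M\ge n^3$ satisfies (14) for all $g$ in Assumption 3, all $\lambda>0$ and all global minimizers.

(*Proof*): Here $\rho\to0$, so Theorem 4 gives $\beta/\tau=(3\pi/8+o(1))\nu\sqrt d$. Apply Theorems 2 and 3 with $\epsilon/2$ in place of $\epsilon$. ∎

Failure of exact recovery does not require huge outliers. The next theorem also treats *non-separable concave surrogates* $\Phi(\sigma(L))$. Here $\Phi$ is concave, permutation invariant and coordinatewise nondecreasing on $[0,\infty)^n$, with $\Phi(0)=0$. Examples are the weighted nuclear norms $\sum_iw_i\sigma_i(L)$ with $0\le w_1\le\dots\le w_n$ and decreasing $\sigma_i$, which include the truncated nuclear norms.

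[**Theorem 5**]: Let Assumptions 1 and 2 hold, and fix $\epsilon>0$. There is a constant $M_0=M_0(\epsilon,\rho_0)$ such that w.h.p. the block instance has the following properties for all $M\ge M_0$ and $\lambda>0$.

(a) If $(3\pi/8)\sqrt d\ge(1+\epsilon)\tau$, then $(L_0,E_0)$ is not a global minimizer of (2) for any $g$ in Assumption 3.

(b) If $\sqrt d\ge(1+\epsilon)\tau$, the same holds with $\hat g$ replaced by any non-separable concave surrogate.

(*Proof*): Write $\mathcal R$ for the surrogate, and define $J$ with $\mathcal R$ in place of $\hat g$. Suppose that $L_0$ is a minimizer, and put $b=\mathcal R(L_0)/m$. From $J(L_0)\le J(0)$ and (12),

$$b\le(1+o(1))\lambda\tau.\tag{18}$$

Let $S'$ keep the first $q$ rows of $S$ and be zero elsewhere, where $q=n$ in (a) and $q=r$ in (b). Since $0\le J(L_0)\le J(MS')$ and $\|L_0\|_1=rk^2\le qk^2$,

$$(1-o(1))\lambda Mqd\le\mathcal R(MS')+\lambda qk^2.\tag{19}$$

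We claim that

$$\mathcal R(MS')\le bq\big((c+o(1))M\sqrt d+k\big),\tag{20}$$

with $c=8/(3\pi)$ in (a) and $c=1$ in (b).

In (a), $b=g(k)/k$, so $g(\sigma)\le b(\sigma+k)$. The claim follows from (P3).

In (b), $MS'$ has rank at most $r$. Its first $r$ singular values have root mean square $u=(1+o(1))M\sqrt d$. Averaging them cannot decrease $\Phi$, by symmetry and concavity. Raising their mean to $u$ cannot decrease it either. Concavity and monotonicity along the ray through $\sigma(L_0)$ then give
$$\mathcal R(MS')\le\max(1,u/k)\,\mathcal R(L_0)\le br(u+k),$$
which proves the claim.

In both cases $c\tau\le\sqrt d/(1+\epsilon)$, and hence $\tau,k\le C\sqrt d$. Substitute (18) and (20) into (19), and divide by $\lambda Mqd$. This yields
$$1-o(1)\le\frac1{1+\epsilon}+\frac CM,$$
which is false for large $n$ once $M_0$ is large enough. ∎

## VI. CONCLUSION

Under Assumptions 1 and 2, the nuclear norm attains the best worst-case recovery threshold of any surrogate in (2), including the leading constant. For $d=o(n/\log n)$ that threshold is (3), and non-separable concave surrogates can raise it by a factor of at most $9\pi^2/64$. Neither a finer piecewise regularizer nor a solver that escapes all local minima can remove these limits.

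The results concern global minimizers and the worst incoherent matrix. They do not exclude gains on particular matrices, such as those reported in [2], or gains from a solver that stops at a non-global solution. Two questions remain open here. For $d$ of order $n/\log n$ or larger, we only locate $\beta/\sqrt d$ asymptotically between $3\pi/8$ and $2$. We also do not know whether the constant in Theorem 5(b) is attained.

## APPENDIX

(*Lemma 1*). Let Assumptions 1 and 2 hold, and let $\theta\to0$ be a deterministic sequence with $\theta\ge\sqrt{\nu\log n}$. W.h.p., for all $H$,

$$\theta\|H\|_1\le C\sqrt\theta\,\big(\|H_{\Omega^c}\|_1+\sqrt d\,\|P_\perp H\|_*\big).\tag{21}$$

If $L_0=0$, so that $P_\perp$ is the identity, this holds for any deterministic positive $\theta\to0$.

(*Proof*): Let $\mathcal N(H)=\sqrt d\|P_\perp H\|_*+\theta\|H\|_1$, and define
$$\Delta=\sup_{\mathcal N(H)\le1}\Big|\sum_{i,j}(\delta_{ij}-\rho)|H_{ij}|\Big|.$$
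We have $|\langle S,H\rangle|\le\|S\|\|P_\perp H\|_*+\|P_TS\|_\infty\|H\|_1$. Thus (P4), (P2) and (7) give
$$\mathbb E\Delta\le4\,\mathbb E\big(\|S\|/\sqrt d+\|P_TS\|_\infty/\theta\big)\le C.$$
The second term vanishes if $L_0=0$. By Markov's inequality, $\Delta\le\theta^{-1/2}$ w.h.p. On that event,
$$(1-\rho)\|H\|_1-\|H_{\Omega^c}\|_1=\sum_{i,j}(\delta_{ij}-\rho)|H_{ij}|\le\theta^{-1/2}\sqrt d\|P_\perp H\|_*+\sqrt\theta\|H\|_1.$$
Since $1-\rho\ge1-\rho_0>0$, the last term can be absorbed on the left. Multiplying by $\theta$ gives (21). ∎

(*Lemma 2*). Let Assumptions 1 and 2 hold. Fix $0<\eta<1/4$, and put $B=\{(i,j):|F_{ij}|>\eta\nu\}$. W.h.p. there is a matrix $W$ with

$$W_\Omega=S,\qquad W_{B\setminus\Omega}=0,\qquad\|W_{\Omega^c}\|_\infty\le1-2\eta,\tag{22}$$

$$\|W\|\le\beta+6\eta\sqrt d+o(\tau),\qquad\|P_TW\|_\infty\le C\sqrt\nu\log n.\tag{23}$$

(*Proof*): The minimizers in (8) form a nonempty compact convex set. Let $W^\circ(S)$ be its unique element of least Frobenius norm. Uniqueness implies

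$$W^\circ(\Pi_1S\Pi_2)=\Pi_1W^\circ(S)\Pi_2\tag{24}$$

for all signed permutation matrices $\Pi_1,\Pi_2$. These operations also preserve the law of $S$.

The matrix $A=W^\circ-S$ vanishes on $\Omega$, and satisfies $\|A\|_\infty\le1$ and $\|A\|\le2\|S\|$. Define
$$W=S+(1-2\eta)(A-A_B)=(1-2\eta)W^\circ+2\eta S-(1-2\eta)A_B.$$
Then (22) holds. The first bound in (23) follows once we show that $\|A_B\|=o(\tau)$.

Each row and column of $B$ has at most $K=1/(\eta^2\nu)$ positions, by the row and column bounds on $F$. Let $\Lambda_i$ be the diagonal projection onto the positions in row $i$ of $B$. Then $\sum_i\Lambda_i\preceq KI$.

By (24), $A_B$ has the same law as $(\Pi A)_B$, where $\Pi$ permutes the rows by an independent uniform permutation $\pi$. Condition on an $S$ with $\|S\|\le3\sqrt d$, and let $a_1^T,\dots,a_n^T$ be the rows of $A$. Then
$$\|(\Pi A)_B\|^2=\Big\|\sum_i\Gamma_i\Big\|,\qquad\Gamma_i=\Lambda_ia_{\pi(i)}a_{\pi(i)}^T\Lambda_i,\qquad0\preceq\Gamma_i\preceq KI.$$

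Split the indices into two sets of size at most $\lceil n/2\rceil$, and treat each set separately. Reveal its values $\pi(i)$ one at a time. At least $n/2$ values are available at each step, so
$$\mathbb E[\Gamma_i\mid\text{past}]\preceq\frac2n\Lambda_iA^TA\Lambda_i\preceq72\Lambda_i.$$
The conditional means sum to at most $72KI$. Since $\Gamma_i^2\preceq K\Gamma_i$, the conditional variances sum to at most $72K^2I$. By (P1), each of the two sums has norm at most $CK\log n$, with probability at least $1-1/n$. Hence w.h.p.
$$\|A_B\|\le C\eta^{-1}\sqrt{\nu^{-1}\log n}=o(\tau).$$

For the second bound, let $\Pi_1,\Pi_2$ be independent uniform diagonal sign matrices. Restriction to $B$ commutes with these sign changes. By (24), $W$ therefore has the same law as $\Pi_1W\Pi_2$. Conditionally on $S$,
$$\big(P_T(\Pi_1W\Pi_2)\big)_{ij}=\langle\Pi_1W\Pi_2,\,P_T(e_ie_j^T)\rangle$$
is a bilinear form in the signs. Its $L^2$ norm is at most $\sqrt{2\nu}$, by (5) and $\|W\|_\infty\le1$. Apply (P5) with $q=3\log n$, followed by Markov's inequality. The absolute value exceeds $eq\sqrt{2\nu}$ with probability at most $n^{-3}$. A union bound over $(i,j)$ finishes the proof. ∎

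(*Lemma 3*). Let Assumption 2 hold with $d=o(n/\log n)$. Fix $t>0$, let $\xi>0$ solve $\xi(t+\xi)=1$, and put $X=S/\sqrt d$. W.h.p.

$$\big\|X(t^2I+X^TX)^{-1}-\xi^2X\big\|_\infty=o(d^{-1/2}).\tag{25}$$

(*Proof*): We use the Schur complement method familiar from local semicircle laws [17]. Constants here may depend on $t$, and all estimates are uniform in the indices. Define the $2n\times2n$ matrices
$$\mathcal X=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix},\qquad G=(tI+\mathcal X)^{-1}.$$
The upper right block of $G$ is $-X(t^2I+X^TX)^{-1}$.

Let $G^{(v)}$ be the inverse obtained after deleting row and column $v$ from $tI+\mathcal X$. Skew-symmetry gives $\|G\|,\|G^{(v)}\|\le1/t$ and $G_{vv}>0$. Let $x_v^T=(x_{vw})_{w\ne v}$ be row $v$ of $\mathcal X$ without its diagonal entry, and put $y_{vw}=(x_v^TG^{(v)})_w$. Block inversion gives, for $l,w\ne v$,

$$\frac1{G_{vv}}=t+\sum_{w\ne v}y_{vw}x_{vw},\qquad G_{vw}=-G_{vv}y_{vw},\qquad G_{lw}-G^{(v)}_{lw}=-G_{lv}y_{vw}.\tag{26}$$

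The vector $x_v$ is independent of $G^{(v)}$. Its entries are independent and centered, with magnitude at most $d^{-1/2}$ and variance at most $1/n$. Put $\zeta=d^{-1/2}\log n$. For a vector $z$ determined by $G^{(v)}$, Bernstein's inequality gives

$$|x_v^Tz|\le C\big(\sqrt{n^{-1}\log n}\,\|z\|_2+\zeta\|z\|_\infty\big)\tag{27}$$

with probability at least $1-n^{-3}$. W.h.p. this holds for all $v\ne w$ and for two choices of $z$: column $w$ of $G^{(v)}$, and that column with its diagonal entry set to zero.

The first choice gives $y_{vw}=O(\zeta)$. By (26), the off-diagonal entries of $G$ are $O(\zeta)$, and $G_{lw}-G^{(v)}_{lw}=O(\zeta^2)$. Thus the off-diagonal entries of $G^{(v)}$ are also $O(\zeta)$. The second choice now gives

$$y_{vw}=x_{vw}G_{ww}+O\big(\sqrt{n^{-1}\log n}+\zeta^2\big)=x_{vw}G_{ww}+o(d^{-1/2}),\tag{28}$$

where we used $\log^5n\le d=o(n/\log n)$.

W.h.p. $\sum_w|x_{vw}|=O(\sqrt d)$ and $\sum_wx_{vw}^2=1+o(1)$ for all $v$. Substituting (28) into (26) yields
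$$\frac1{G_{vv}}=t+\sum_wx_{vw}^2G_{ww}+o(1).$$
Let $a$ and $b$ be the largest and smallest diagonal entries of $G$. Both lie in $(0,1/t]$, and the last identity implies
$$a(t+b)\le1+o(1),\qquad b(t+a)\ge1-o(1).$$
Subtracting gives $t(a-b)=o(1)$. Hence $a(t+a)=1+o(1)$, and every diagonal entry of $G$ equals $\xi+o(1)$.

Finally, (26) and (28) give $G_{vw}=-\xi^2x_{vw}+o(d^{-1/2})$ for all $v\ne w$. Reading off the upper right block proves (25). ∎
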